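# Asymptotically Optimal Discrete Uniform Generation from Coins of Known Bias, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lumbroso showed that an optimal roll of an $n$-sided die takes on average $\log_2 n+\frac12+\frac{1-\gamma}{\log 2}$ flips of a fair coin, up to a periodic fluctuation of mean zero. This article determines the optimal cost, up to $o(1)$, when the fair coin is replaced by any fixed coin or loaded die of known distribution. The constant $1-\gamma$ is replaced by a constant given by a variational formula, and is shown to be its maximum, attained only by fair sources. For aperiodic sources, which include all unfair rational coins, the fluctuation disappears. For rational sources, an exact sampler comes within $o(1)$ of the optimum in expected time polynomial in $\log n$. As an application, we find for every such coin or die the best constant in the Knuth–Yao entropy bound for targets whose largest probability tends to zero.

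---

The cost of rolling a die with a fair coin is well understood, because the probabilities of different sequences of flips divide one another. With a biased coin they do not, and grouping sequences into $n$ equally likely outcomes becomes a bin packing problem. We solve this problem asymptotically.

**The biased-source model.** A *source* emits independent letters from $\{1,\dots,m\}$, $m\ge2$, with known positive probabilities $p_1,\dots,p_m$. It is *fair* if these are all equal. Logarithms are natural, and we write

$$H=\sum_i p_i\log\frac1{p_i},\qquad H_2=\sum_i p_i\log^2p_i,\qquad a=\min_i p_i,\qquad b=\max_i p_i,\qquad \beta=\frac1{1-b}.$$

The source is *periodic* if the numbers $\log(1/p_i)$ are integer multiples of some $h>0$, which we take maximal, and *aperiodic* otherwise. The source is fixed, so implied constants and degrees of polynomials may depend on it.

A *generator* reads letters, has no other randomness, and stops almost surely with an output having exactly the target distribution $Q$. Its *cost* is the expected number of letters read. Its *toll* is $H\cdot\text{cost}-\mathcal H(Q)$, where $\mathcal H$ denotes entropy. The toll is never negative.

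In 1976, Knuth and Yao [14] described the optimal generators for a fair coin, and showed that their toll is below two bits. Biased sources were later studied by Roche [20], Abrahams [1] and Romik [21]. In 1997, Han and Hoshi [9] proved that their interval algorithm has toll at most

$$\log\bigl(2(m-1)\bigr)+\frac{-b\log b-(1-b)\log(1-b)}{1-b}.\tag{1}$$

Oohama [17] refined the analysis of that algorithm, and Watanabe and Han [22] proved its first-order optimality for more general processes. Exact optimality is harder: Pae and Loui [18] showed, in a model based on algebraic decision trees, that optimal trees for a known bias cannot be constructed recursively.

**The uniform target.** Let $u_n$ be the infimum of the costs of generators for the uniform distribution on $n$ outcomes. For a fair coin, Lumbroso [16] attained $u_n$ with his Fast Dice Roller, and obtained the expansion

$$u_n=\log_2n+\frac12+\frac{1-\gamma}{\log2}+(\text{periodic fluctuation of mean zero}),\tag{2}$$

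where $\gamma$ is Euler's constant. Bacher, Bodini, Hwang and Tsai [2] and Huber and Vargas [10] analysed this generator further. Draper and Saad [3, 4] studied the memory needed to amortize the toll over many draws. These works all use fair bits. For a general source, to our knowledge, $u_n$ was known only to within an additive constant, as in (1).

**Our contribution.** We give a formula for $u_n$, valid for every source, with error $O((\log n)^{m+1}/n)$, and a sampler that realizes it (Theorem 1). Our main result (Theorem 2) is then

$$u_n=\frac1H\Bigl(\log n+\frac{H_2}{2H}+\kappa+P(\log n)\Bigr)+o(1),\qquad 0<\kappa\le1-\gamma .$$

Here $P$ is periodic of mean zero, and vanishes for aperiodic sources. The equality $\kappa=1-\gamma$ holds exactly for fair sources, so (2) is an extremal case. Theorem 3 shows that uniform targets are asymptotically the worst among all targets with small atoms.

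Several ingredients are borrowed.

- The term $H_2/(2H)$ is known from the analysis of Tunstall and Khodak codes [5, 12].
- The linear program extends the pattern program of Gilmore and Gomory [7] by allowing items to be split at a cost. We round and solve it by methods of Karmarkar and Karp [13].
- The prices below adapt the dual functions of stochastic bin packing [15, 19].
- Leftovers are handled by the interval algorithm [9].

## 1 The Packing Dice Roller algorithm

Write $\mathrm p(w)$ for the probability of a word $w$. The words at which a generator stops are its *leaves*. We say that it *splits* their proper prefixes. Its cost is the total probability of the split words.

Fix $n\ge2$, and call $x_w=n\,\mathrm p(w)$ the *size* of $w$. Each of the $n$ faces of the die must receive leaves of total size $1$. Hence every word of size greater than $1$ is split, at a total cost

$$d_n=\sum_{x_w>1}\mathrm p(w).$$

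The *frontier* consists of the words of size at most $1$ whose parent has size greater than $1$. Let $\mu_n$ be the law of the size of the frontier word emitted by the source. It is carried by $(a,1]$.

**Definition.** For $f:(0,1]\to[0,\infty)$, let $\|f\|_r$ be the supremum of $\sum_jf(x_j)$ over finite families with $\sum_jx_j\le r$, and let $\|f\|=\|f\|_1$. We call $f$ a *price* if it is Borel, $\|f\|<\infty$, and

$$f(x)\le x+\sum_if(p_ix)\qquad(0<x\le1).\tag{3}$$

For a probability measure $\mu$ on $(a,1]$, put

$$V(\mu)=\sup_{f\text{ price}}\left(\int\frac{f(x)}x\,d\mu(x)-\|f\|\right).$$

The zero price shows that $V\ge0$. Considering $\lfloor1/x\rfloor$ copies of $x$ gives

$$f(x)\le\|f\|/\lfloor1/x\rfloor\le2x\|f\|.\tag{4}$$

**Theorem 1.** *For every source and every $n\ge2$,*

$$d_n+V(\mu_n)\le u_n\le d_n+V(\mu_n)+O\bigl((\log n)^{m+1}/n\bigr).$$

*With suitable tables, the algorithm below is exactly uniform and achieves the upper bound. If the $p_i$ are rational and $0<\varepsilon<1$, then tables giving cost at most $u_n+\varepsilon+O((\log n)^{m+1}/n)$ can be built, and the algorithm run, in expected time polynomial in $\log n$ and $1/\varepsilon$.*

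The tables give each face some *slots* of prescribed sizes, totalling at most $1$. Among the words of size $x$ that are reached, the first $\sigma(x)$ are split, the next $\ell(x)$ fill slots of size $x$, and the others are *loose*. The loose words supply the probability still owed to the faces. The instruction `draw()` reads one letter.

```
1  function PackingDiceRoller(n)
2     x ← n;  c ← 0
3     while c < σ(x) do
4        i ← draw()
5        x ← p_i · x
6        c ← c + Σ_{j<i} σ(x / p_j)
7     c ← c − σ(x)
8     if c < ℓ(x) then return the face owning slot number c of size x
9     else run the interval algorithm from loose word number c − ℓ(x) of size x
```

To analyse line 9, define

$$\omega(z)=\sum_{k\ge0}\min(z,b^k).$$

This function is nondecreasing, concave, subadditive and bounded by $\beta$. It is $O(z\log(2/z))$ for $0<z\le1$.

**Lemma 1.** *Suppose that $N$ outcomes are owed probabilities whose sum is the total probability of a countable prefix-free family of words. The interval algorithm pays these debts exactly. Below any subfamily of total probability $R$, whose words have probability at most $q$, it incurs cost at most $Nq\,\omega(R/(Nq))$.*

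*Proof.* Lay the words end to end as intervals of length $\mathrm p(w)$, with children subdividing their parent. Lay the debts along the same segment. Read letters until the interval of the current word lies within a single debt.

A split word contains in its interior one of the at most $N-1$ boundaries between debts. So the split words $k$ levels below the subfamily have total probability at most $\min(R,Nqb^k)$. Applied to the whole family, this gives almost sure termination, and hence exactness. Summing over $k$ gives the cost. ∎

*Proof of Theorem 1.* **Lower bound.** Take a generator of finite cost $u$ and a price $f$. The split words at or below the frontier have total size $n(u-d_n)$. Let $I_k$ be the set of those lying exactly $k$ levels below the frontier. Applying (3) to the words of $I_0,\dots,I_{k-1}$ gives

$$n\int\frac{f(x)}x\,d\mu_n=\sum_{\text{frontier}}f(x_w)\le n(u-d_n)+\sum_{\text{leaves}}f(x_w)+\sum_{w\in I_k}f(x_w).$$

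The leaves of each face contribute at most $\|f\|$. By (4), the last sum is at most $2n\|f\|\sum_{I_k}\mathrm p(w)$, which tends to $0$. Hence $u\ge d_n+V(\mu_n)$.

**A linear program.** Fix $\delta\in[1/n,1)$ and $\eta\ge0$. Let $S$ be the set of word sizes in $(\delta,1]$. Words of such sizes have length $O(\log n)$, so $|S|=O((\log n)^m)$. Let $X_x$ be the number of frontier words of size $x$. A *pattern* is a vector $C\in\mathbb N^S$ with $\sum_x xC_x\le1$.

With nonnegative variables $s_x$ and $y_C$, and with $s_z=0$ for $z\notin S$, minimize $\sum_xxs_x$ subject to

$$X_x+\sum_is_{x/p_i}\le s_x+\sum_CC_xy_C\quad(x\in S),\qquad\sum_Cy_C\le(1+\eta)n.\tag{5}$$

The program is feasible even with $y=0$, by splitting everything. Its dual maximizes

$$\sum_xX_xf(x)-(1+\eta)n\lambda\tag{6}$$

over $\lambda\ge0$ and $f\ge0$ vanishing outside $S$. The dual constraints are (3) and $\sum_xC_xf(x)\le\lambda$ for every pattern $C$. Such an $f$ is a price with $\|f\|\le\lambda$. By duality, the optimum of (5) is at most $nV(\mu_n)$.

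**The tables.** Take a feasible solution of (5) with at most $|S|+1$ nonzero variables, as is the case for any basic solution. Give the slots of pattern $C$ to $\lfloor y_C/(1+\eta)\rfloor$ faces, and give the remaining faces no slots. Let $L_x$ be the total number of slots of size $x$.

Process the sizes in decreasing order. The number of words reached is $A(n)=1$ at the root, and $A(x)=\sum_i\sigma(x/p_i)$ for $x<n$. Set $\sigma(x)=A(x)$ for $x>1$, and for $x\in S$ set

$$\sigma(x)=\min\bigl(A(x),\lfloor s_x\rfloor\bigr),\qquad \ell(x)=\min\bigl(A(x)-\sigma(x),L_x\bigr).$$

All other table entries are zero.

Line 6 numbers the reached words of size $x$ from $0$ to $A(x)-1$, first by last letter and then by the number of their parent. So the loop traverses the intended finite tree. No face is overfilled, and the loose words have exactly the probability still owed. By Lemma 1, the output is uniform.

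**The cost.** For $x\in S$ we have $A(x)\le X_x+\sum_is_{x/p_i}$. By (5), the number of loose words of size $x$ is therefore at most

$$s_x-\lfloor s_x\rfloor+\sum_CC_x\Bigl(y_C-\Bigl\lfloor\frac{y_C}{1+\eta}\Bigr\rfloor\Bigr).$$

Multiplying by $x$ and summing shows that these words have total size at most $|S|+1+\eta n$. All other loose words have size at most $\delta$. Applying Lemma 1 to the two subfamilies, with $q=1/n$ and $q=\delta/n$, bounds the total cost by

$$d_n+\frac1n\sum_xxs_x+(|S|+1)\,\omega(1/n)+\omega(\eta)+\beta\delta.\tag{7}$$

Taking $\eta=0$, $\delta=1/n$ and a basic optimal solution proves the upper bound. The running time is established in Appendix A. ∎

*Remark.* The pair $(x,c)$ plays the part of the two registers of the Fast Dice Roller. Conditionally on reaching size $x$, the counter $c$ is uniform over a known range.

## 2 Analysis of the expected cost in source letters

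Let $\pi$ be the probability of a random letter, so that $\pi=p_i$ when letter $i$ is drawn. Define a probability measure on $(a,1]$ by

$$d\mu_*(x)=\frac{\Pr(\pi<x)}{H}\,\frac{dx}x.$$

**Theorem 2.** *For every source there are a constant $\kappa$ and a function $P$ such that, as $n\to\infty$,*

$$u_n=\frac1H\Bigl(\log n+\frac{H_2}{2H}+\kappa+P(\log n)\Bigr)+o(1).$$

1. *If the source is aperiodic, then $P=0$ and $\kappa=H\,V(\mu_*)$.*
2. *If it is periodic, then $\kappa$ and $P$ are given by (10). The function $P$ is bounded, with period $h$ and mean zero, and the error is $O(n^{-\alpha})$ for some $\alpha>0$.*
3. *In both cases $a^2/4\le\kappa\le1-\gamma$. Moreover, $\kappa=1-\gamma$ if and only if the source is fair.*

*Remark.* Every unfair rational coin is aperiodic. Indeed, if $p^j=(1-p)^k$ with $j,k\ge1$, then comparing denominators gives $j=k$, so $p=1/2$. For the coin $(1/3,2/3)$, the theorem shows that $u_n-(\log n)/H$ converges to a limit between $0.67$ and $1.30$. The bound (1) only places this difference between $0$ and $4.09$.

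We first establish a greedy inequality for prices, and deduce that $V$ is continuous. Renewal theory then gives the expansion. Finally, the greedy inequality yields the bound $1-\gamma$.

### 2.1 Greedy filling in a random base

Let $\pi_0,\pi_1,\dots$ be independent copies of $\pi$. For $x\in(0,1]$ and $r\in[0,1]$, put

$$x_k=x\pi_1\cdots\pi_k,\qquad r_{-1}=r,\qquad r_k=r_{k-1}\bmod x_k,\qquad G(x,r)=\mathbb E\sum_{k\ge0}r_k.$$

Thus a gap $r$ is filled greedily with pieces of sizes $x_0=x,x_1,\dots$. Since $r_k<xb^k$, we have $G(x,r)\le\beta x$. Write $G(x)=G(x,1)$.

**Lemma 2.** *Every price satisfies $r\,f(x)/x\le\|f\|_r+G(x,r)$. In particular,*

$$V(\mu)\le\int G\,d\mu\le\beta.$$

*Proof.* Put $\varphi(x)=f(x)/x$. Then (3) reads $\varphi(x)\le1+\mathbb E\,\varphi(x\pi)$. Write $r_{k-1}=c_kx_k+r_k$ with $c_k\in\mathbb N$. Since $\pi_{k+1}$ is independent of $(x_k,r_k)$,

$$\mathbb E[r_{k-1}\varphi(x_k)]\le\mathbb E[c_kf(x_k)+r_k]+\mathbb E[r_k\varphi(x_{k+1})].$$

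Sum over $k$. The remainder tends to zero because $\varphi$ is bounded, by (4). Finally, $\sum_k c_kx_k\le r$ implies $\sum_k c_kf(x_k)\le\|f\|_r$. ∎

### 2.2 Continuity of the packing cost

**Lemma 3.** *For every price $f$ and every $\delta\in(0,1]$, there is a price $g$ vanishing on $(0,\delta]$ such that*

$$\frac{f(x)}x-\|f\|\le\frac{g(x)}x-\|g\|+\beta\delta\qquad(0<x\le1).$$

*If $\delta=b^K$ for an integer $K\ge1$, then also $g(x)\le Kx$.*

*Proof.* Let $\xi=\sup_{y\le\delta}f(y)/y$, which is finite by (4). Put $g(x)=\max(f(x)-\xi x,0)$. This function vanishes on $(0,\delta]$, and it satisfies (3) because $\sum_ip_i=1$.

Take a finite, possibly empty, family $(x_j)$ on which $g$ is positive, with sum $1-r\le1$. Lemma 2, applied to the sizes $y\le\delta$, gives $\|f\|_r\ge\xi r-\beta\delta$. Therefore

$$\sum_jg(x_j)=\sum_jf(x_j)-\xi(1-r)\le\|f\|-\|f\|_r-\xi(1-r)\le\|f\|-\xi+\beta\delta.$$

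So $\|g\|\le\|f\|-\xi+\beta\delta$. Since $g(x)/x\ge f(x)/x-\xi$, the first claim follows.

If $\delta=b^K$, induction with (3) gives $g(x)\le kx$ for $x\le b^{K-k}$ and $0\le k\le K$. ∎

For probability measures on $(a,1]$, let $D(\mu,\mu')=\sup_y|\mu((0,y])-\mu'((0,y])|$. The integrals of a function against $\mu$ and $\mu'$ differ by at most $D(\mu,\mu')$ times its total variation on $[a,1]$.

**Lemma 4.** *For every integer $K\ge1$,*

$$|V(\mu)-V(\mu')|\le\frac{2K}a\,D(\mu,\mu')+\beta b^K.$$

*Proof.* Given a price $f$, take $g$ from Lemma 3 with $\delta=b^K$, and put $\bar g(x)=\sup_{y\le x}g(y)$. This is a nondecreasing price, with $g(x)\le\bar g(x)\le Kx$ and $\|\bar g\|=\|g\|$. The variation of $\bar g(x)/x$ on $[a,1]$ is at most $2K/a$. Hence

$$\int\frac{f(x)}x\,d\mu-\|f\|\le\int\frac{\bar g(x)}x\,d\mu'-\|\bar g\|+\frac{2K}aD(\mu,\mu')+\beta b^K.$$

Take the supremum over $f$, then exchange $\mu$ and $\mu'$. ∎

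*Remark.* If $\mu$ has finite support, the supremum over prices vanishing on $(0,\delta]$ is a finite linear program, because a price may be set to zero at all sizes that do not descend from the support. By Lemma 3, its value is within $\beta\delta$ of $V(\mu)$. Together with Lemma 4, this approximates $V(\mu_*)$ by finite programs with explicit error bounds.

### 2.3 The limit law of the frontier

Consider the random walk whose steps have the law of $\log(1/\pi)$, with mean $H$. The frontier is reached when the walk first attains or exceeds $\log n$, which takes $d_n$ steps on average. Wald's identity gives $Hd_n=\log n+\int\log(1/x)\,d\mu_n$. Theorem 1 thus becomes

$$Hu_n=\log n+\Phi(\mu_n)+O\bigl((\log n)^{m+1}/n\bigr),\qquad \Phi(\mu):=\int\log\frac1x\,d\mu+HV(\mu).\tag{8}$$

Let $U(J)$ be the expected number of visits of the walk to a set $J$. Decomposing according to the last letter gives, for $y\le1$,

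$$\mu_n((0,y])=\sum_{i:\,p_i<y}p_i\;U\bigl([\log n-\log(y/p_i),\ \log n)\bigr).\tag{9}$$

Direct integration also gives $\int\log(1/x)\,d\mu_*=H_2/(2H)$.

**Aperiodic sources.** Blackwell's renewal theorem [6, Ch. XI] states that $U([z-l,z))\to l/H$ as $z\to\infty$, for each $l>0$. So (9) tends to $\mu_*((0,y])$. This limit is continuous in $y$, hence $D(\mu_n,\mu_*)\to0$. Lemma 4 and (8) prove part 1.

**Periodic sources.** Write $p_i=e^{-k_ih}$, where the $k_i$ have greatest common divisor $1$. Then

$$\sum_kU(\{kh\})z^k=\Bigl(1-\sum_ip_iz^{k_i}\Bigr)^{-1}.$$

The only pole in the closed unit disc is the simple pole at $1$. So $U(\{kh\})$ tends to $h/H$ exponentially fast.

For real $t$, let $\mu^t$ give mass $\frac hH\Pr(\pi<x)$ to each $x\in e^{t+h\mathbb Z}\cap(a,1]$. This is a probability measure, since $(p_i,1]$ contains $k_i$ such points. Its average over $t\in[0,h)$ is $\mu_*$.

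By (9), $D(\mu_n,\mu^{\log n})$ is bounded by a constant times a negative power of $n$. Lemma 4, with $K=\lceil\log n\rceil$, then gives

$$Hu_n=\log n+\Phi(\mu^{\log n})+O(n^{-\alpha})$$

for some $\alpha>0$.

The function $t\mapsto V(\mu^t)$ is bounded and has period $h$. It is Borel, because the preceding remark makes it a uniform limit of values of finite linear programs whose data are piecewise affine in $e^t$. Part 2 follows with

$$\kappa=\frac Hh\int_0^hV(\mu^t)\,dt,\qquad P(t)=\Phi(\mu^t)-\frac{H_2}{2H}-\kappa.\tag{10}$$

### 2.4 The extremal constant $1-\gamma$

In both cases, the formula for $\kappa$ implies that, for any bounded Borel function $\Gamma$,

$$\frac{f(x)}x-\|f\|\le\Gamma(x)\ \text{ for all prices }f\text{ and all }x\quad\Longrightarrow\quad\kappa\le H\int\Gamma\,d\mu_*.\tag{11}$$

By Lemma 2, we may take $\Gamma=G$.

**Lemma 5.** *We have $H\int G\,d\mu_*\le1-\gamma$, with equality if and only if every $1/p_i$ is an integer.*

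*Proof.* By definition,

$$H\int G\,d\mu_*=\sum_{k\ge0}\mathbb E\int_{\pi_0}^1r_k\,\frac{dx}x.$$

In the $k$-th term, substitute $z=1/x_k$. The variables

$$\frac1{\pi_k},\quad\frac1{\pi_k\pi_{k-1}},\quad\dots,\quad\frac1{\pi_k\cdots\pi_0}$$

have the joint law of $B_1,\dots,B_{k+1}$, where $B_j=1/(\pi_1\cdots\pi_j)$ and $B_0=1$. Under this identification, the range of integration becomes $B_k\le z<B_{k+1}$. The remainder $r_k$ becomes $\theta(z)/z$, where on this range

$$\theta(z)=\bigl(\cdots((z\bmod B_k)\bmod B_{k-1})\cdots\bigr)\bmod B_0.$$

These ranges tile $[1,\infty)$, so

$$H\int G\,d\mu_*=\mathbb E\int_1^\infty\frac{\theta(z)}{z^2}\,dz.$$

Fix the sequence $(B_j)$. Starting from $[B_k,B_{k+1})$, each reduction modulo $B_j$ cuts the current intervals, from their left ends, into pieces of length at most $B_j$. Thus $[1,\infty)$ is cut into a locally finite family of intervals of length at most $1$. On each of them, $\theta$ rises from $0$ with slope $1$.

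Let $l_1,l_2,\dots$ be the lengths of their intersections with $[1,T]$. These numbers lie in $[0,1]$ and sum to $T-1$. By convexity, with braces denoting fractional parts,

$$\Theta(T):=\int_1^T\theta(z)\,dz=\frac12\sum_jl_j^2\le\frac{\lfloor T\rfloor-1+\{T\}^2}2=\int_1^T\{z\}\,dz.\tag{12}$$

Integration by parts now gives

$$\int_1^\infty\frac{\theta(z)}{z^2}\,dz=2\int_1^\infty\frac{\Theta(T)}{T^3}\,dT\le\int_1^\infty\frac{\{z\}}{z^2}\,dz=1-\gamma.$$

If every $1/p_i$ is an integer, then $\theta(z)=\{z\}$ and equality holds. Otherwise, with positive probability, $B_1$ is not an integer. One of the intervals then has length $\{B_1\}\in(0,1)$. So (12) is strict at $T=\lceil B_1\rceil$, and by continuity near that point, which makes the final inequality strict. ∎

This proves $\kappa\le1-\gamma$. It remains to settle the case of equality and to prove the lower bound.

**Fair sources give equality.** Here $x_k=xm^{-k}$ and $r_k=1\bmod x_k$ are deterministic. Fix $x$ and $K$. Put $f(x_k)=(K-k)x_k$ for $0\le k<K$, and $f=0$ elsewhere. This is a price.

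In a family of total size at most $1$, the members with sizes among $x_0,\dots,x_j$ have a total that is a multiple of $x_j$. That total is therefore at most $1-r_j$. Summing over $j<K$ gives $\|f\|\le\sum_{j<K}(1-r_j)$, and so

$$f(x)/x-\|f\|\ge\sum_{j<K}r_j.$$

Each $\mu^t$ is a single atom, so letting $K\to\infty$ gives $V(\mu^t)=\int G\,d\mu^t$. By (10) and Lemma 5, $\kappa=1-\gamma$.

**Unfair sources give strict inequality.** By Lemma 5, we may assume that every $1/p_i$ is an integer. Then $r_k=x_k\{1/x_k\}$. As $x\downarrow\frac12$, the number $1/x_k$ increases to an integer, so $r_k\to\frac12\pi_1\cdots\pi_k$. By dominated convergence,

$$\lim_{x\downarrow1/2}G(x)=\frac1{2(1-\rho)},\qquad\text{where }\rho=\sum_ip_i^2>a.\tag{13}$$

We can do better than $G$ near $\frac12$. Let $\frac12<x\le1/(2-a^K)$. Given a price $f$, take $g$ from Lemma 3 with $\delta=b^K$. Split a piece of size $x$, then a smallest child, and so on, $K$ times in all.

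The pieces that were split have total size at most $x/(1-a)$. One piece of size $a^Kx$ remains. The other children have total size $(1-a^K)x$, so they fit in a face together with a second piece of size $x$. By (3) and $g(y)\le Ky$,

$$\frac{g(x)}x\le2g(x)\le\|g\|+\frac x{1-a}+Ka^K.$$

Consequently, on this range of $x$, every price satisfies

$$\frac{f(x)}x-\|f\|\le\frac x{1-a}+Ka^K+\beta b^K.$$

Fix $K$ large. By (13), the right side is strictly less than $G(x)$ on some interval $(\frac12,\frac12+\varepsilon)$. This interval has positive $\mu_*$-measure, because $a\le\frac12$. Apply (11) with this bound on the interval and with $G$ elsewhere. The result is $\kappa<1-\gamma$.

**The constant is positive.** Let $f(x)$ be $0$ on $(0,a]$, $x/2$ on $(a,1-a]$, and $1/2$ on $(1-a,1]$. Since $f(x)\le x$, condition (3) holds. A piece larger than $1-a$ fits only with pieces smaller than $a$, so $\|f\|\le\frac12$.

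On $(1-a,1]$, the density of $\mu_*$ is $1/(Hx)$. Using this price in $V(\mu_*)$, or in each $V(\mu^t)$, gives

$$\kappa\ge\frac12\int_{1-a}^1\frac{1-x}{x^2}\,dx\ge\frac{a^2}4.$$

This completes the proof of Theorem 2. ∎

*Remark.* For a fair coin, $\mu_n=\mu^{\log n}$ is a single atom $x$, and

$$d_n+G(x)=n\sum_{k\ge0}2^{-k}\{2^k/n\}.$$

This is the exact Knuth–Yao cost, so Theorem 2 reduces to (2) with no error term.

## 3 Applications to entropy bounds

Write $\tau_n=Hu_n-\log n$ and $\bar\tau=\limsup_n\tau_n$. For an aperiodic source, Theorem 2 gives

$$\bar\tau=\lim_n\tau_n=\frac{H_2}{2H}+\kappa.$$

### 3.1 Arbitrary targets with small atoms

Let $\tau(Q)$ be the infimum of the tolls of generators for a finitely supported distribution $Q$. Write $\max Q$ for its largest probability.

**Theorem 3.** *For every source,*

$$\lim_{\eta\downarrow0}\ \sup_{\max Q\le\eta}\tau(Q)=\bar\tau.$$

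*For an aperiodic source, this limit is $H_2/(2H)+\kappa$, which is less than $H_2/(2H)+1-\gamma$.*

For a fair coin the limit is two bits, as the values $n=2^k+1$ show. For aperiodic coins tending to the fair coin, it is at most $\frac12+\frac{1-\gamma}{\log2}+o(1)$ bits, or about $1.11$ bits. The bound (1) tends to three bits.

*Proof.* Uniform targets give the lower bound.

For the upper bound, fix $\varepsilon\in(0,1)$. Choose uniform generators $\mathcal G_k$ on $k$ outcomes, with finite tolls $t_k$, and an integer $L\ge1/\varepsilon$, such that $t_k\le\bar\tau+\varepsilon$ for $k>L$. The generator $\mathcal G_1$ reads nothing. We use Wald's identity in the following form: $H$ times the cost incurred from a word $v$ onward equals $\sum_w\mathrm p(w)\log(\mathrm p(v)/\mathrm p(w))$, summed over the leaves extending $v$.

Group the atoms of $Q$ into classes with probabilities in $[q,(1+\varepsilon)q)$, where $q$ runs over the powers of $1/(1+\varepsilon)$. Divide $[0,1)$ into one interval for each nonempty class, of length equal to its mass. Consider a class with $N$ atoms, mass $M\ge Nq$ and interval $J$.

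The minimal words whose intervals lie in $J$ tile $J$ up to a null set. Their parents contain an endpoint of $J$ in their interior. These parents thus lie on two chains, along which each probability is at most $b$ times the previous one. So, uniformly in $y$, only $O(1)$ minimal words have probability in $(y/2,y]$.

Call a minimal word $v$ *small* if $\mathrm p(v)\le Lq$, and *large* otherwise. Summing over dyadic ranges gives

$$\sum_{v\text{ small}}\mathrm p(v)\Bigl(1+\Bigl|\log\frac q{\mathrm p(v)}\Bigr|\Bigr)=O_\varepsilon(q).\tag{14}$$

After each minimal word $v$, run $\mathcal G_k$ with $k=\lceil\mathrm p(v)/q\rceil$. This divides $v$ into $k$ *bundles* of words, each of probability $\mathrm p(v)/k\le q$. Let $E=\sum_w\mathrm p(w)\log(q/\mathrm p(w))$, summed over all the words so obtained in the class. The contribution of $v$ to $E$ is

$$\mathrm p(v)\Bigl(t_k+\log\frac{kq}{\mathrm p(v)}\Bigr).$$

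For large $v$, we have $k>L$ and $kq/\mathrm p(v)\le1+\varepsilon$. Together with (14), this gives $E\le M(\bar\tau+2\varepsilon)+O_\varepsilon(q)$.

Give each atom one bundle from a large word, until either the atoms or these bundles run out. Let $R$ be the probability still unassigned.

- If the atoms run out, then $R\le2\varepsilon Nq$, because each bundle has probability at least $q/(1+\varepsilon)$.
- If the bundles run out, then $R=O_\varepsilon(q)$, by (14).

Finish with Lemma 1. By concavity of $\omega$, the extra cost is at most $M\omega(2\varepsilon)+O_\varepsilon(q)$ in either case. It increases $E$ by $H$ times that amount.

Finally, $H$ times the total cost is the entropy of the leaves. This is the sum over the classes of $E+M\log(1/q)$, with $E$ taken after the last step. The terms $M\log(1/q)$ sum to at most $\mathcal H(Q)+\varepsilon$, and the values of $q$ sum to $O_\varepsilon(\max Q)$. Hence

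$$\tau(Q)\le\bar\tau+3\varepsilon+H\omega(2\varepsilon)+O_\varepsilon(\max Q).$$

Let $\max Q\to0$, and then $\varepsilon\to0$. ∎

### 3.2 Strongly biased coins

The constant $\kappa$ has no positive lower bound independent of the source.

**Proposition 4.** *For an aperiodic coin $(p,1-p)$ with $p\le e^{-4}$, we have $\kappa\le e^4H$. Consequently, as $p\to0$ through such coins,*

$$\bar\tau=\tfrac12\log(1/p)-\tfrac12+o(1).$$

This is asymptotically half of the bound (1).

*Proof.* Apply Lemma 3 with $\delta=e^4p$, so that $\beta\delta=e^4$. The resulting price $g$ vanishes on $(0,\delta]$. By (4),

$$\frac{g(x)}x\le\frac{\|g\|}{x\lfloor1/x\rfloor}\le(1+2x)\|g\|.$$

On the other hand,

$$\int2x\,d\mu_*=\frac{4p(1-p)}H\le\frac pH\log\frac\delta p\le\mu_*((0,\delta]).$$

So $\int(g(x)/x)\,d\mu_*\le\|g\|$, and hence $V(\mu_*)\le e^4$. The expansion follows from $H=p\log(1/p)+p+O(p^2)$ and $H_2=p\log^2p+O(p^2)$. ∎

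### 3.3 Batches and random permutations

The encodings used by Lumbroso [16, §3] apply to any source. Fix an unfair rational coin, and take $\varepsilon=1/\log n$ in Theorem 1.

With $n=k!$ and the factorial number system, we obtain an exactly uniform permutation of $k$ elements in expected time polynomial in $k$. The expected number of flips is

$$\frac1H\Bigl(\log k!+\frac{H_2}{2H}+\kappa\Bigr)+o(1).$$

With $n=k^j$, for fixed $k\ge2$ and $j\to\infty$, we obtain $j$ independent rolls of a $k$-sided die. The same formula holds, with $j\log k$ in place of $\log k!$. In both cases, no generator can save more than $o(1)$ flips in total.

## 4 Conclusion

The two constants in (2) have different origins. The term $\frac12$ is the mean overshoot of a random walk, and becomes $H_2/(2H^2)$ for a general source. The term $(1-\gamma)/\log2$ is the cost of packing the frontier into faces. It becomes $\kappa/H$, and fair sources are exactly those for which $\kappa$ is largest.

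**Open questions.** For unfair sources we have a variational formula for $\kappa$ and finite approximations to it, but no closed form. We give no rate for the $o(1)$ term of Theorem 2 in the aperiodic case. We also do not know whether $P$ can vanish identically for a periodic source. Finally, our tables require linear programming, and it would be useful to have a simpler rule with the same asymptotic cost.

## A Implementation of the algorithm in polynomial time

We prove the last assertion of Theorem 1, so the $p_i$ are now rational. Take

$$\delta=\eta=\frac1{\min(n,\lceil c_0/\varepsilon^2\rceil)},$$

with $c_0\ge2$ large enough in terms of the source. Then $\omega(\eta)+\beta\delta\le\varepsilon+O((\log n)/n)$.

There are $O((\log n)^m)$ word sizes above $a\delta$, each a rational number of $O(\log n)$ bits. The counts $X_x$ follow from the recurrence for $A(x)$. By (7), it suffices to find a basic feasible solution of (5) with value at most $nV(\mu_n)+1$.

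**Building the tables.** We use approximate separation, as in [13], with two standard tools.

- Given a separation oracle for a rational linear system, the ellipsoid method finds either a feasible point or an infeasible subsystem. Its time is polynomial in the dimension and in the bit length of a constraint [8, Ch. 6].
- The knapsack problem can be approximated within a factor $1+\eta$ in time polynomial in the input length and $1/\eta$ [11]. Here at most $1/\delta$ copies of each size are needed.

For an integer $z$, run the ellipsoid method on the dual constraints, together with the requirement that (6) be at least $z$. All constraints except those for patterns can be checked directly. If they hold at a query $(f,\lambda)$, compute a pattern of value at least $\|f\|/(1+\eta)$.

If this value exceeds $\lambda$, return the violated constraint. Otherwise, stop and *accept* $z$. In that case $\|f\|\le(1+\eta)\lambda$, so $z\le nV(\mu_n)$. A run that does not accept produces polynomially many patterns whose constraints, together with the directly checked ones, are infeasible.

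Since $0\le V(\mu_n)\le\beta$, binary search finds an integer $z\le nV(\mu_n)$ such that $z+1$ is not accepted. Restrict (5) to the patterns produced by that run. The restricted program is feasible and has polynomial size. By duality, its optimum is less than $z+1$. A basic optimal solution of it gives the required tables.

**Running the algorithm.** Give each pattern to consecutive faces, and number the slots of each size in the order of the faces. The owner of a slot is then found by a table search and a division.

The amount owed to a face changes only where the pattern changes, or around the face at which the filled slots of some size end. So the debts form $O(|S|+1)$ runs of equal values. Lay the loose words out in order of size, and then of number. Their positions, and the debt containing a given point, can now be computed by rational arithmetic on these runs.

The main loop makes $O(\log n)$ iterations. By the proof of Lemma 1, the interval phase lasts more than $k$ steps with probability at most $b^k$. Its $k$-th step takes time polynomial in $k+\log n$. The expected running time is therefore polynomial. ∎
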